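# How Many Memory Rounds Does an Index Lookup Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookups in learned indexes spend most of their time waiting for memory, and a processor can wait for several cells at once. We study static rank lookups on $N$ integer keys in the cell-probe model, when up to $p$ cells can be read in each round. We ask two questions: ❶ *How much can parallel access save?* and ❷ *Can any index, learned or not, save more?*

We determine the optimal number of rounds, up to a constant factor and an additive constant. The result covers every $p$, key length and cache size, every index of at least linear size, and every cell size that holds three keys. It extends the sequential trade-off of Pătraşcu and Thorup. The lower bound applies to randomized indexes, on average over i.i.d. keys and queries from a randomly generated skewed distribution. It holds even if the index builder is given that distribution.

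We also obtain the **leading constant** for keys of $c\log N$ bits ($c>1$), cells of polylogarithmic size, $N\operatorname{polylog}N$ space and a cache of at most $N^{1-\epsilon}$ cells. With failure probability at most $1/\log N$, the optimum is $(1+o(1))\log_{p+1}\log N\pm O(1)$ rounds. In this setting, finishing in $T$ rounds requires $p=\Omega((\log N/\log\log N)^{1/T})$, and $N\operatorname{polylog}N$ space suffices to attain this for every $T$.

## 1 Introduction

A learned index uses a model of the key distribution to locate a query in a sorted array [2, 3]. Liu et al. [1] asked why such indexes look strong in theory and yet sometimes disappoint in practice. On the theoretical side, they argued that the PGM-Index answers lookups in $O(\log\log N)$ time when the gaps between keys are i.i.d. Chen and Zhang [4] later refuted this for the standard construction and recovered the bound for a modified one.

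Our starting point is the other finding of [1], which that correction does not affect: lookups are *memory-bound*. Evaluating a model is cheap, and the time goes into a chain of dependent reads. Liu et al. name prefetching and SIMD as next steps. Prefetches and vector gathers put several reads in flight together, so the quantity to minimize is the number of *rounds* of memory access.

**Q1: How Much Can Parallel Access Save?** Consider $N$ keys of $\ell$ bits, a memory of $S$ cells of $w$ bits, a cache of $M$ cells, and $p$ reads per round. With logarithms to base 2, put

$$a=\Big\lceil\log\frac{Sw}{N}\Big\rceil,\quad b=\lceil\log(pw)\rceil,\quad L=\log\frac NM,\quad \Delta=\ell-\log N,$$

$$\lambda=\log\Big(1+\frac\Delta a\Big),\qquad \gamma=\log\Big(1+\frac La\Big),\qquad 
\Psi=\min\Big\{\frac Lb,\ \frac{\lambda}{\log(p+1+\lambda/\gamma)}\Big\}.\tag{1}$$

For $w\ge3\ell$ and $S\ge N$, a combination of known techniques answers every lookup in $O(1+\Psi)$ expected rounds with $O(S)$ cells. For keys of $O(\log N)$ bits, this is $O(1+\log_{p+1}\log N)$.

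**Q2: Can Any Index Save More?** A speedup of $\log(p+1)$ is a poor return on $p$ simultaneous reads. The sequential lower bound [5, 6] leaves room for a speedup of $p$, and hence for a constant number of rounds with $O(\log\log N)$ reads in each. One might also hope that a good model can predict addresses early enough to prefetch them. Our main theorem shows that neither hope holds in general: every index needs $\Omega(\Psi)-O(1)$ rounds on some key distribution, even when its builder knows that distribution.

Our contributions are as follows.

❶ **Tight Trade-off.** Eq. (1) is the optimal cost of a static lookup in this model, up to a constant factor and an additive constant (Theorem 5.1).

❷ **Sharp Threshold.** For polynomial universes, near-linear space and failure probability $1/\log N$, we find the leading constant of the number of rounds. We also find the parallelism needed for each number of rounds (Theorem 5.2 and Corollary 5.3).

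❸ **New Elimination Lemma.** We remove a whole round of arbitrarily correlated reads by hiding their addresses in a random sample of the memory (Lemma 4.6). For $p=1$ this gives one short proof of all branches of the randomized Pătraşcu–Thorup bound for rank queries.

❹ **Price of Skew.** In the same parameter range as ❷, we determine how the optimal expected cost depends on the hardness measure of Croquevielle et al. [8] (Corollary 5.4).

Section 2 fixes the model and reviews known bounds. Section 3 answers Q1. Section 4 develops the lower bound, and Section 5 evaluates it. Sections 6 and 7 discuss related work and open problems.

## 2 Preliminaries

### 2.1 Indexes and Memory Rounds

The input $\mathcal K$ is a sorted array $k_1\le\dots\le k_N$ of $\ell$-bit integers, where $N<2^\ell$. A lookup for $q$ returns $\mathsf{rank}(q)=|\{i:k_i<q\}|$. Rank and predecessor queries reduce to each other with $O(1)$ extra reads and $O(N)$ extra cells, using the array or a static dictionary [11]. We view bit strings as nodes of a binary trie whose *leaves* are the $\ell$-bit strings.

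**Definition 2.1 ($(S,M,p)$-Index).** An index has a memory of $S$ cells and a cache of $M$ cells, each of $w$ bits. Their contents are arbitrary functions of $\mathcal K$ and of shared random coins. A lookup sees $q$, the coins and the cache for free. In each round it chooses at most $p$ memory addresses and then receives their contents. Computation is free.

The key array counts toward $S$. Throughout, $w\ge3\ell$ and $S\ge N$, and $N$ and $M$ are powers of two with $1\le M\le N/2$. If the keys come from a distribution $\mu$, the memory and the cache may also depend on $\mu$. The lookup procedure is fixed in advance, so learned parameters must be stored.

Rounds also bound the time of asynchronous execution. Suppose that each read takes at least one time unit and that at most $p$ reads are outstanding at once. The reads issued within one unit interval number at most $p$ and cannot depend on each other. They therefore form a round.

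*Table 1: Main notation.*

| Symbol | Meaning |
|---|---|
| $a$ | logarithm of the number of memory bits per key |
| $b$ | logarithm of the number of bits read per round |
| $L$ | logarithm of the number of keys per cache cell |
| $\Delta$ | logarithm of the universe size per key |
| $\xi=2^{-2b}$ | unit of error in the lower bound, at most $\ell^{-2}$ |

The **standard regime** is the following setting, with constants $c>1$ and $\epsilon>0$:

- $\ell=\lceil c\log N\rceil$ and $w\le\operatorname{polylog}N$;
- $S/N$ lies between a sufficiently large constant and $\operatorname{polylog}N$;
- $M\le N^{1-\epsilon}$.

In this regime $L$ and $\Delta$ are $\Theta(\log N)$, and $a=\Theta(\log\log N)$.

### 2.2 Existing Theoretical Results

We use the following sequential upper bounds. Here $\lg x=\lceil\log(x+2)\rceil$.

**Theorem 2.2 (Sequential Predecessor Search [5, 10]).** *For $n$ keys of $u\le w$ bits and $S'\ge n$, let $a'=\lg(S'/n)+\lg w$. With $O(S')$ cells, a predecessor can be found deterministically in*

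$$O\Bigg(1+\min\Bigg\{\log_w n,\ \frac{\lg\frac u{a'}}{\lg\big(\frac{a'}{\lg n}\lg\frac u{a'}\big)},\ \frac{\lg\frac u{a'}}{\lg\big(\lg\frac u{a'}\big/\lg\frac{\lg n}{a'}\big)}\Bigg\}\Bigg)$$

*reads. The first term is attained by fusion trees with $O(n)$ cells.*

Pătraşcu and Thorup [5] proved that these bounds, together with the van Emde Boas bound $\lg((u-\lg n)/a')$, are optimal for $p=1$. They extended this to randomized queries in [6].

For larger $p$, serializing the reads loses a factor of $p$. Communication arguments [7] can treat a round as one message of $p\log S$ bits. In the standard regime, however, a constant number of such messages carries the whole query.

**Our Results.** Table 2 compares the bounds. The skew $\rho$ is defined in Section 5.3.

*Table 2: Number of rounds in the standard regime.*

| Source | Setting | Bound |
|---|---|---|
| [5, 6] | $p=1$ | $\Theta(\log\log N)$ |
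| implied by [5, 6] | any $p$ | $\Omega((\log\log N)/p)$ |
| [8] | $p=1$, skew $\rho$, expected | $O(1+\log\rho)$ |
| **This paper** | any $p$, expected | $\Theta(1+\log_{p+1}\log N)$ |
| **This paper** | any $p$, failure $\le1/\log N$ | $(1+o(1))\log_{p+1}\log N\pm O(1)$ |
| **This paper** | any $p$, skew $\rho\le2^\Delta$, expected | $\Theta\big(\log_{p+1}(1+\frac{\log\rho}{\log\log N})\big)\pm O(1)$ |

## 3 Why Is Parallel Access Effective?

This section assembles known ideas. The first is a multiway version of binary search on prefix lengths [12, 13].

**Lemma 3.1 (Parallel Prefix Search).** *In each case below there is an index that uses no cache and stops within $T$ rounds. For every $\mathcal K$ and $q$, it either returns $\mathsf{rank}(q)$ or reports failure, and it fails with probability at most $\ell^{-2}$.*

*(i) It uses $S$ cells, if $a\ge10\log w$ and $(p+1)^T\ge1+3\Delta/a$.*

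*(ii) It uses $O(S)$ cells, for any $a$, with $T=\log_{p+1}(1+\Delta/a)+O(1)$.*

*Proof.* (i) Let $e=\lfloor a/2\rfloor$ and $H=\lceil\Delta/e\rceil$, so that $H\le(p+1)^T-1$. Put $d_j=\min\{\ell,\log N+je\}$. Layer 1 contains all strings of length $d_1$. For $2\le j\le H$, layer $j$ contains the strings of length $d_j$ whose first $d_{j-1}$ bits begin some key. Each layer has at most $N2^e$ strings.

Call a string *final* if it has length $\ell$ or begins no key. The record of a string holds the string, this flag, and the number of keys to the left of its subtree. A record fits in one cell.

Hash each layer universally into $\ell^3N2^e$ cells, and mark every cell that receives more than one record. This uses at most $\ell^4N2^{a/2}\le S$ cells. A lookup reports failure when it reads a marked cell. By a union bound over the $H$ relevant prefixes of $q$, this has probability at most $H/\ell^3\le\ell^{-2}$.

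Let $j^*$ be the first layer at which the prefix of $q$ is final. That prefix is stored, and its record contains $\mathsf{rank}(q)$. Earlier prefixes are stored and not final, and later ones are absent. A read in layer $j$ therefore compares $j$ with $j^*$. Reading $p$ evenly spaced layers per round finds $j^*$ among $(p+1)^T-1$ candidates in $T$ rounds.

(ii) Let $B$ be the least power of two with $B\ge w^{10}$. If $N\le B$, use one fusion tree. Otherwise apply (i) to every $B$-th key. This replaces $a$ by $a+\log B$ and $\Delta$ by $\Delta+\log B$, so $\Delta/a$ grows by at most 1. The answer identifies a block of $B$ keys, where a fusion tree finishes in $O(1)$ reads. ∎

**Theorem 3.2 (Upper Bound).** *There is an $(O(S),M,p)$-index that is always correct and takes $O(1+\Psi)$ expected rounds for every $\mathcal K$ and $q$.*

*Proof.* Use Lemma 3.1(ii), with binary search on the array after a failure. This takes $O(1+\lambda/\log(p+1))$ expected rounds.

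Alternatively, let $n=N/M$ and cache every $n$-th key. The cache identifies the block $i$ of $n$ keys that must be searched. A fusion tree or a $(p+1)$-ary search, whichever is faster, finishes in $O(1+L/b)$ rounds.

Finally, suppose $\lambda>\gamma$, that is, $\Delta>L$. Let $j$ be the value of the first $\log M$ bits of $q$. Both $i$ and $j$ are nondecreasing in $q$, so the number $i+j<2M$ identifies the pair $(i,j)$. Give each pair $O(S/M)$ cells. They hold a rank offset and the structure of Theorem 2.2 for the keys of block $i$ with prefix $j$.

There are at most $n$ such keys, with $u=\Delta+L\le2\Delta$ remaining bits. Since $\min\{L/a,\lg(L/a)\}=\Theta(\gamma)$, the search takes $O(1+\lambda/\log(2+\lambda/\gamma))$ reads. The best of these options takes $O(1+\Psi)$ rounds. ∎

## 4 Why Can No Index Do Better?

Naming $p$ addresses can reveal the whole query. Suppose that a lookup instead names a random $\eta$-fraction of the memory, with its $p$ addresses added. This set reveals at most $p\log(1/\eta)$ bits about the query, however the addresses are correlated.

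We arrange that one hidden block of the query matters, and that little of this information concerns that block. The set can then be replaced by one of a few sets drawn in advance. Those sets are cheap to cache, because their random parts are shared by all subtrees. The road map is as follows.

❶ Lemmas 4.2, 4.4 and 4.5 describe the hard distribution and what a small cache can know about it.

❷ Lemma 4.6 trades one round for a larger cache.

❸ Theorem 4.7 iterates this trade.

### 4.1 A Hard Key Distribution

The distribution alternates common prefixes of random length with full branching, following the hard instances of [5].

**Definition 4.1 (Schedule).** A schedule with $t\ge1$ stages consists of integers $x_1>\dots>x_{t+1}=8b$ and integers $1\le g_r\le h_r$ for $r\le t$. Define

$$E_{t+1}=10b,\qquad D_r=x_r-x_{r+1}+E_{r+1},\qquad E_r=h_rD_r.$$

The schedule is *admissible* if

- **(A1)** $x_{r+1}\le x_r-p(x_r+a)/g_r-12b$ for all $r\le t$;
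- **(A2)** $x_1\le L-5b$;
- **(A3)** $E_1\le\Delta$.

Condition (A1) gives $x_t\ge10b$, so unrolling the recursion yields

$$E_1\le2\sum_{r=1}^t h_1\cdots h_r\,x_r.\tag{2}$$

An admissible schedule defines a random distribution $\mu$. The *stage-1 nodes* are all strings of length $\log N-x_1$. For $r\le t$, each stage-$r$ node $s$ independently does the following.

1. It draws $J_s$ uniformly from $\{0,\dots,h_r-1\}$.
2. It appends $J_sD_r$ uniformly random bits to $s$. The result is the *anchor* of $s$.
3. All extensions of the anchor by $x_r-x_{r+1}$ bits become stage-$(r+1)$ nodes.

There are $n_r=N2^{-x_r}$ stage-$r$ nodes. To sample from $\mu$, choose a uniform stage-$(t+1)$ node and then a uniform leaf below it. The $N$ keys and the query $q$ are independent samples from $\mu$. The *instance* consists of $\mathcal K$ and all the draws that define $\mu$. The builder may use the whole instance.

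**Lemma 4.2 (Irrelevant Suffix).** *The construction fits in $\ell$ bits, and $\mu(z)\le2^{E_1-\ell}$ for every leaf $z$. For $r\le t$, let $v$ be the stage-$r$ anchor above $q$, and let $u$ be the prefix of $q$ of length $|v|+D_r$. Given the instance and $u$, the query is uniform below $u$. Moreover, some key begins with $u$ with probability at most $\xi$.*

*Proof.* Let $s_r$ and $v_r$ be the stage-$r$ node and anchor on a path of the construction, and put $e_r=|s_r|+E_r$. Then

$$e_{r+1}=|v_r|+D_r\le|s_r|+h_rD_r=e_r,$$

and $e_1\le\ell$ by (A3). So the construction fits. If step 2 appends $f$ bits in total along the path, the leaves at its end have mass $2^{f-\ell}$, and $f\le E_1$.

Since $|u|=e_{r+1}\ge e_{t+1}$, the string $u$ extends $s_{t+1}$ by at least $10b$ bits. The distribution $\mu$ is uniform below $s_{t+1}$. Hence $q$ is uniform below $u$, and $N\mu(u)\le2^{8b-10b}=\xi$. ∎

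**Definition 4.3 (Light Scheme).** A *scheme* is an index with two changes. First, its cache is any discrete function $\Pi$ of the coins and the instance. Second, the number of rounds $\tau(z)$ that it spends on a leaf $z$ is determined by the coins, $\Pi$ and $z$. A scheme is defined on all leaves and may answer incorrectly. It is *$r$-light* if the conditional entropy of its cache satisfies $\mathrm H(\Pi\mid\text{coins})\le\xi^2n_r$.

Fix $r\le t+1$. Let $F$ consist of the coins, the draws made in stages before $r$, and the number $N_s$ of keys below each stage-$r$ node $s$. Let $X_s$ consist of the draws made at or below $s$, together with the keys below $s$.

From now on, $s$ is the stage-$r$ node above $q$. The *fresh experiment* keeps $(F,\Pi,s)$ and replaces $X_s$ by an independent copy drawn from its law given $F$. It then redraws $q$ below $s$ from the distribution that this copy defines.

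**Lemma 4.4 (Fresh Subtree).** *For an $r$-light scheme, the real and fresh laws of $(F,\Pi,s,X_s,q)$ are within total variation distance $\xi$. In the fresh experiment, given $(F,\Pi,s)$, the query is uniform below $s$. If $r\le t$, then under the same conditioning $J_s$ is uniform and independent of the query.*

*Proof.* Number the stage-$r$ nodes from left to right. They have equal masses, so their key counts are independent of the draws that define $\mu$. Given $F$, the variables $X_1,\dots,X_{n_r}$ are independent. Therefore

$$\sum_i\mathrm I(X_i;\Pi\mid F)\le\mathrm H(\Pi\mid F)\le\xi^2n_r.$$

The number of the node $s$ is uniform and independent of the coins and the instance. So the relative entropy between the real and fresh laws of $(F,\Pi,s,X_s)$ is at most $\xi^2$. Pinsker's inequality bounds their distance by $\xi$. Both experiments then generate $q$ from $X_s$ in the same way.

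In the fresh experiment, fix all the values $J$ along the path of $q$. Every bit of $q$ below $s$ is then either a newly appended random bit or a uniform choice made when sampling $q$. These bits are independent and uniform whatever the fixed values are. ∎

**Lemma 4.5 (No Free Answers).** *For a $(t+1)$-light scheme, the probability that $\tau(q)=0$ and the answer is correct is at most $5\xi$.*

*Proof.* Pass to the fresh experiment, at cost $\xi$. Given $(F,\Pi,s,q)$, an answer that uses no reads is fixed. The true rank is a constant plus a $\mathrm{Bin}(N_s,\theta)$ variable, where $\theta$ is the fraction of leaves below $s$ that precede $q$.

The count $N_s$ is binomial with mean $2^{8b}$. By Chebyshev's inequality, it is at least $2^{8b-1}$ except with probability $\xi$. There are at least $2^{10b}$ leaves below $s$, so $\theta\in[\xi,1-\xi]$ except with probability $2\xi$.

In the remaining case, the variance of $\mathrm{Bin}(N_s,\theta)$ is at least $2^{6b-2}\ge\xi^{-2}$. A binomial variable with variance $\sigma^2$ takes each value with probability at most $1/\sigma$. So the answer is correct with probability at most $\xi$. ∎

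### 4.2 Eliminating a Round

Let $B_1,\dots,B_t$ be independent $\{0,1\}$-valued variables, independent of everything else, with

$$\Pr[B_r=0]=(g_r-1)/h_r.$$

**Lemma 4.6 (Round Elimination).** *Let $r\le t$. Every $r$-light scheme, with round count $\tau$, can be turned into an $(r+1)$-light scheme, with round count $\tau'$, such that:*

*(i) the probability of a correct answer falls by at most $2\xi$;*

*(ii) for every nondecreasing $\varphi:\mathbb N\to[0,1]$,*

$$\mathbf E\,\varphi(\tau'(q))\le\mathbf E\,\varphi\big((\tau(q)-B_r)^+\big)+3\xi.$$

*Proof.* Write $x,g,h,D$ for $x_r,g_r,h_r,D_r$, and set

$$\eta=2^{-x-a},\qquad G=\frac{p(x+a)}g+4b,\qquad m=\lceil2^G/\xi\rceil.$$

**❶ Hiding the addresses.** Fix the old coins and $\Pi$. For a leaf $z$, let $A(z)$ be the set of cells that the old scheme reads in its first round. It is empty if $\tau(z)=0$.

Let $Q$ be the law of a random set that contains each of the $S$ cells independently with probability $\eta$. Let $Q_z$ be the law of the union of such a set with $A(z)$. Its density with respect to $Q$ is

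$$Z_z(R)=\eta^{-|A(z)|}\,\mathbf 1[A(z)\subseteq R].$$

For any node $y$, let $Q_y$ and $Z_y$ be the uniform averages of $Q_z$ and $Z_z$ over all leaves $z$ below $y$. Then

$$\mathbf E_Q\,Z_y=1,\qquad Z_y\le2^{p(x+a)}.\tag{3}$$

A lookup can compute all these objects without reading memory.

**❷ The new cache.** The memory is unchanged. New shared coins supply independent sets $R_1,\dots,R_m\sim Q$. For every node $y$, they also supply independent uniform leaves $z_{y,1},\dots,z_{y,m}$ below $y$.

The *candidates* of a stage-$r$ anchor $v$ are the sets $R_i\cup A(z_{v,i})$ for $i\le m$. For each fixed $v$, they are independent samples from $Q_v$. The new cache $\Pi'$ holds $\Pi$, the list of stage-$r$ anchors, and the contents of every cell in any of their candidates.

Each anchor takes at most $w$ bits. The sets $R_i$ are common to all anchors, and each holds $\eta Sw\le n_r$ bits in expectation. Addresses need not be stored, because the coins, $\Pi$ and the anchors determine them. Hence

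$$\mathrm H(\Pi'\mid\text{coins})\le n_r\big(\xi^2+w+m(1+pw)\big)\le4n_rmpw\le n_r2^{G+4b}\le\xi^2n_{r+1}.$$

The third inequality uses $b\ge3$, and the last is (A1). So the new scheme is $(r+1)$-light.

**❸ The new lookup.** Find the stage-$r$ anchor $v$ above the query, and take $u$ as in Lemma 4.2. If there is no such anchor, answer arbitrarily in zero rounds. Call a set $R$ *good* if $Z_u(R)\le2^GZ_v(R)$. Using further shared coins, proceed as follows.

1. Draw $R\sim Q_u$.
2. If $R$ is good, discard it and scan the candidates of $v$. Accept a candidate $R'$ with probability $\mathbf 1[R'\text{ good}]\,Z_u(R')/(2^GZ_v(R'))$, and let $R$ be the first one accepted. If none is accepted, give up and answer arbitrarily in zero rounds.
3. Draw a leaf $z$ below $u$ with probability proportional to $Z_z(R)$. Run the old lookup on $z$ and return its answer.

We always have $A(z)\subseteq R$. If $R$ is good, all its cells are cached, so the first round can be skipped. Thus, unless the lookup gives up,

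$$\tau'(q)=(\tau(z)-\mathbf 1[R\text{ good}])^+.$$

This number is known before any read, as Definition 4.3 requires.

**❹ Correctness.** Fix the old coins, the instance and $q$, and let $\pi=Q_u(\text{good})$. Each candidate is accepted with probability $\pi2^{-G}$. An accepted candidate has law $Q_u(\cdot\mid\text{good})$. The lookup gives up with probability

$$\pi(1-\pi2^{-G})^m\le\pi e^{-\pi m2^{-G}}\le2^G/m\le\xi.$$

Outside this event, it agrees with an *ideal* lookup that has infinitely many candidates. In the ideal lookup, $R$ has law exactly $Q_u$. By Bayes' rule, $z$ is then uniform below $u$, and $R\sim Q_z$ given $z$.

By Lemma 4.2, the triple (old coins, instance, $z$) in the ideal lookup has the same law as (old coins, instance, $q$). Also, $\mathsf{rank}(z)=\mathsf{rank}(q)$ unless a key begins with $u$, which has probability at most $\xi$. This proves (i).

**❺ The chance of saving a round.** Work with the ideal lookup, at cost $\xi$. Apply Lemma 4.4 to the old scheme with $z$ as its query, at another cost $\xi$. Now, given $(F,\Pi,s)$, the leaf $z$ is uniform below $s$, the set $R$ has law $Q_z$, and $J_s$ is uniform and independent of $(z,R)$.

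For $0\le j\le h$, let $y_j$ be the prefix of $z$ of length $|s|+jD$, and put $\Lambda_j=\log Z_{y_j}(R)$. Call $j<h$ *bad* if $\Lambda_{j+1}-\Lambda_j>G$. We have $v=y_{J_s}$ and $u=y_{J_s+1}$. So $R$ is good exactly when $J_s$ is not bad.

Given $y_j$, the set $R$ has law $Q_{y_j}$. For $i<j$, Eq. (3) therefore gives

$$\Pr[\Lambda_j<\Lambda_i-4b\mid y_j]=\mathbf E_Q\big[Z_{y_j}\mathbf 1[Z_{y_j}<2^{-4b}Z_{y_i}]\big]\le2^{-4b}.$$

The same calculation, with $1$ in place of $Z_{y_i}$, gives $\Pr[\Lambda_j<-4b]\le2^{-4b}$. Since $hD\le\ell$ and $D\ge10$, the number of these events is $(h+1)(h+2)/2\le\ell^2\le2^{2b}$. So except with probability $\xi$, none of them occurs.

Suppose that none occurs and that $j_1<\dots<j_g$ are all bad. The sequence $\Lambda$ is at least $-4b$ at $j_1$. It gains more than $G$ across each bad index and loses at most $4b$ before the next one. Hence

$$\Lambda_{j_g+1}>g(G-4b)=p(x+a),$$

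which contradicts Eq. (3). So at most $g-1$ indices are bad.

The bad indices and $\tau(z)$ are determined by $(F,\Pi,s,z,R)$, and $J_s$ is independent of this tuple. Given the tuple, and outside the exceptional event, $R$ is therefore good with probability at least $\Pr[B_r=1]$. Since $\varphi$ is nondecreasing, this bounds the expectation of $\varphi((\tau(z)-\mathbf 1[R\text{ good}])^+)-\varphi((\tau(z)-B_r)^+)$ by $\xi$ in the fresh experiment.

To transfer this bound, average the difference over $B_r$. It becomes

$$\big(\varphi(\tau(z))-\varphi((\tau(z)-1)^+)\big)\big(\Pr[B_r=1]-\mathbf 1[R\text{ good}]\big),$$

which takes values in an interval of length 1. Returning from the fresh experiment therefore changes its expectation by at most $\xi$, as charged above. The three costs add up to $3\xi$, which proves (ii). ∎

**Theorem 4.7 (Distribution of the Number of Rounds).** *On the distribution defined by an admissible schedule, every $(S,M,p)$-index satisfies, for every integer $T\ge0$,*

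$$\Pr[\text{correct answer within }T\text{ rounds}]\le\Pr[B_1+\dots+B_t<T]+5(t+1)\xi.$$

*Proof.* Let $\varphi_r(T)=\Pr[B_r+\dots+B_t<T]$. Then $\varphi_{t+1}(T)=\mathbf 1[T\ge1]$ and $\varphi_r(T)=\mathbf E\,\varphi_{r+1}((T-B_r)^+)$. We show by downward induction that every $r$-light scheme is correct with probability at most

$$\mathbf E\,\varphi_r(\tau(q))+5(t+2-r)\xi.$$

❶ **Base Case ($r=t+1$).** This follows from Lemma 4.5.

❷ **Inductive Step.** Apply the hypothesis to the scheme produced by Lemma 4.6. Then use (i), and use (ii) with $\varphi=\varphi_{r+1}$.

Finally, stop the given index after $T$ rounds, and add empty rounds if it finishes earlier. This gives a scheme with $\tau\equiv T$. It is 1-light, because $Mw\le N2^{b-L}\le\xi^2n_1$ by (A2). ∎

## 5 An Optimal Cost Model

It remains to choose schedules. We treat all parameters (▷ Section 5.1), then the leading constant (▷ Section 5.2), and then distributions of bounded skew (▷ Section 5.3). In each lower bound, the probability is over $\mu$, the keys, the query and the coins, and the builder knows $\mu$. By averaging, the bounds also hold in the worst case.

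### 5.1 The Complete Trade-off

**Theorem 5.1 (Optimal Number of Rounds).** *There are absolute constants $c_1,C_1>0$ with the following property. For all parameters allowed in Section 2.1, there is a random key distribution on which every $(S,M,p)$-index answers correctly within $c_1\Psi$ rounds with probability at most $C_12^{-c_1\Psi}$.*

*Hence Theorem 3.2 is optimal up to a constant factor and an additive constant. This holds both for the expected cost of always-correct indexes and for indexes that err with probability $1/3$.*

*Proof.* Let $t=\lfloor c_0\Psi\rfloor$ for a small constant $c_0\le1/84$. If $t=0$, the claim holds for large $C_1$. So assume $t\ge1$. Then $\log(p+1)\le\lambda\le\log w$, which gives $b\le2a$. We also have $t\le\lambda\le b$ and $21bt\le L/4$.

For a large constant $C_0\ge2$, put

$$\kappa=\lceil C_0(1+t/\gamma)^2\rceil,\qquad g_r=\kappa p,\qquad h_r=2\kappa p.$$

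Condition (A1) now reads $(x_r+a)(1-1/\kappa)\ge x_{r+1}+a+12b$. Let $x_r$ be the least integer that satisfies it. Since $(1-1/\kappa)^{-1}\le4^{1/\kappa}$, we get

$$x_1+a\le4^{t/\kappa}(a+21bt),\qquad\text{where } a+21bt\le64at.\tag{4}$$

❶ **Condition (A2).** It suffices to show $x_1\le L/2$. By Eq. (4), this follows from

$$\frac{2t}\kappa\le\Gamma:=\log\frac{a+L/2}{a+21bt}.$$

The left side is at most $(2/C_0)\min\{\gamma,\gamma^2/t\}$. From $21bt\le L/4$ we get $\Gamma=\Omega(\min\{1,\gamma\})$. For large $C_0$, this settles the case $t\ge\gamma^2$.

If $t<\gamma^2$, we also use $a+L/2\ge a2^{\gamma-1}$, which gives

$$\Gamma\ge\gamma-1-\log(64t)\ge\gamma-7-2\log\gamma.$$

The two estimates together give $\Gamma=\Omega(\gamma)$, which again suffices.

❷ **Condition (A3).** By Eqs. (2) and (4),

$$E_1\le2t(2\kappa p)^t\cdot2^t\cdot64at\le a(2^{11}\kappa p)^t.$$

Since $t\le\lambda$, we have $\log(2^{11}\kappa p)=O(\log(p+1+\lambda/\gamma))$. For small $c_0$, it follows that $E_1\le a2^{\lambda/2}$. As $\lambda\ge1/c_0\ge2$, this is at most $a(2^\lambda-1)=\Delta$.

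The schedule is therefore admissible, and $\Pr[B_r=1]\ge1/2$. By Theorem 4.7 and Hoeffding's inequality, the success probability within $t/4$ rounds is at most $e^{-t/8}+5(t+1)4^{-t}$. This proves the first claim.

The second claim follows, because multiplying $S$ by a constant changes $\Psi$ by at most a constant factor. ∎

### 5.2 The Sharp Threshold

For $a\ge10\log w$, Lemma 3.1(i) shows that $T$ rounds suffice once $a(p+1)^T$ exceeds about $3\Delta$. The next theorem gives a converse with the same base and the same exponent.

**Theorem 5.2 (Threshold for $T$ Rounds).** *Let $T\ge1$ and suppose that*

$$8T(a+32b)(p+1)^T\le\min\{L,\Delta\}.$$

*Then there is a random key distribution on which every $(S,M,p)$-index fails to answer correctly within $T$ rounds with probability at least $\frac14(p+1)^{-T}>1/\log N$.*

*Proof.* Take $t=T$. For the last stage, let $g_t=h_t=2p$ and $x_t=a+40b$. For $r<t$, let $g_r=h_r=p+1$ and

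$$x_r+a=(p+1)(x_{r+1}+a+12b).$$

Then (A1) holds with equality. We also have $x_r+a+24b\le(p+1)(x_{r+1}+a+24b)$ for $r<t$. Hence

$$x_r\le2(a+32b)(p+1)^{t-r}.$$

This gives (A2). By Eq. (2) it also gives $E_1\le8t(a+32b)(p+1)^t$, which is (A3).

Here $\Pr[B_r=1]=1/h_r$, so all $B_r$ equal 1 with probability at least $\frac12(p+1)^{-T}$. The hypothesis implies $T(p+1)^T\le\ell/256$. So the error term of Theorem 4.7 is at most $10T/\ell^2\le\frac14(p+1)^{-T}$. Finally, $4(p+1)^T<L\le\log N$. ∎

**Corollary 5.3 (Leading Constant).** *In the standard regime, let $T^*$ be the least number of rounds that permits failure probability at most $1/\log N$ on every input.*

*(i) For every $p$,*

$$\log_{p+1}\frac{\log N}{(\log\log N)^2}-O(1)\ \le\ T^*\ \le\ \log_{p+1}\frac{\log N}{\log\log N}+O(1).$$

*(ii) For every $T\ge1$, achieving $T^*\le T$ requires $p=\Omega((\log N/\log\log N)^{1/T})$. If $S\ge Nw^9$, then $p=O((\log N/\log\log N)^{1/T})$ suffices. The constants do not depend on $T$.*

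*(iii) If $p\to\infty$, then even constant success probability requires $(1-o(1))\log_{p+1}\log N-O(1)$ rounds.*

*Proof.* The upper bounds follow from Lemma 3.1. The lower bounds are trivial for $p>\log N$, so assume $p\le\log N$. Then $a+32b=O(\log\log N)$.

By Theorem 5.2, $T^*\le T$ implies $T(p+1)^T=\Omega(\log N/\log\log N)$. This gives (i), since $T^*=O(\log\log N)$. It gives (ii), since $T^{1/T}=O(1)$.

For (iii), take the $t$-stage schedule from the proof of Theorem 5.2 and multiply each $h_r$ by $\kappa=\lceil\log p\rceil$. It is admissible whenever $8t(a+32b)(\kappa(p+1))^t\le\min\{L,\Delta\}$. This allows $t\ge(1-o(1))\log_{p+1}\log N-1$.

Now $\Pr[B_r=0]\le1/\kappa$. By Markov's inequality, $\sum_rB_r<(1-\kappa^{-1/2})t$ has probability at most $\kappa^{-1/2}=o(1)$. Theorem 4.7 completes the proof. ∎

### 5.3 Case Study: Distributions of Bounded Skew

Croquevielle et al. [8] measure the hardness of a density $f$ on $[0,1]$ by $\rho=\int f^2$. With linear space, they obtain expected lookup time $O(1+\log\rho)$ when the queries follow the key distribution. For $\ell$-bit keys the corresponding quantity is $\rho(\mu)=2^\ell\sum_z\mu(z)^2$, which we call the *skew*.

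**Corollary 5.4 (Price of Skew).** *In the standard regime, let $1\le\log\rho\le\Delta$. Suppose that the keys and the query are i.i.d. from a distribution of skew at most $\rho$. The least expected number of rounds that an always-correct index can guarantee over all such distributions is*

$$\Theta\Big(\log_{p+1}\Big(1+\frac{\log\rho}{\log\log N}\Big)\Big)\pm O(1).$$

*Proof.* For the upper bound, truncate the keys and the query to

$$\ell'=\min\{\ell,\ \log N+\lceil\log(\rho\ell)\rceil\}$$

bits and apply Lemma 3.1(ii). Check the answer against the array. Use binary search if the answer is wrong or the lookup fails.

By Cauchy–Schwarz, $\sum_{|y|=\ell'}\mu(y)^2\le\rho2^{-\ell'}$. So if $\ell'<\ell$, some key shares its first $\ell'$ bits with $q$ with probability at most $1/\ell$. Truncation changes the rank only in that event. Binary search therefore adds $O(1)$ expected rounds.

The lower bound is trivial for $p>\log N$. Otherwise, repeat the proof of Theorem 5.1 with $\log\rho$ in place of $\Delta$. The resulting schedule has $E_1\le\log\rho\le\Delta$, so it is admissible, and $\rho(\mu)\le\rho$ by Lemma 4.2. In this regime $\lambda=O(\gamma)$ and $\lambda=o(L/b)$. Hence $\Psi=\Theta(\lambda/\log(p+1))$. ∎

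**Takeaways.** In the standard regime, skew up to $\operatorname{polylog}N$ costs only $O(1)$ rounds. At polynomial skew, some distributions cost as much as worst-case keys, up to a constant factor, even when they have been learned exactly. In every regime, $p$ simultaneous reads reduce $1+\Psi$ by a factor of at most $O(\log(p+1))$.

## 6 Related Work

**Learned Index Theories.** Sub-logarithmic upper bounds under distributional assumptions appear in [4, 8, 23]. Croquevielle, Sokolovskii and Heinis [9] prove lower bounds for piecewise models followed by a local search, and leave the cost of routing open. Our bounds count all memory accesses and place no restriction on the architecture.

**Predecessor Lower Bounds.** The closest work is that of Pătraşcu and Thorup [5, 6]. We take from it the shape of the hard instance and the plan of exchanging reads for published bits while multiplying the number of subproblems. Their elimination lemma removes a single read. For deterministic lookups with $p=1$, retuning its parameters also appears to give the leading constant of Corollary 5.3(i). To our knowledge, no earlier work gives the dependence on $p$ for near-linear space.

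**Proof Techniques.** The rejection sampling in Lemma 4.6 is the message compression of Jain, Radhakrishnan and Sen [15] and of Chakrabarti and Regev [14]. Sampling memory cells is also an established tool [5, 16]. Planting a set in a random sample and then drawing from the posterior appears in a proof of the spread lemma by Mossel et al. [17]. The new step is to use the planted sample as the message, and to share its random part among all subproblems.

**Parallel Search.** Snir [19] studied parallel search in a sorted table. The Cuckoo Trie [20] exploits simultaneous reads of hashed prefixes in practice. Bille, Gørtz and Stordalen [21] obtain constant-time predecessor search on a machine with $w$ scattered reads per step. Liu, Pan and Yin [18] use the same notion of rounds for approximate nearest neighbors in polynomial space, where communication arguments apply. Boninger, Brody and Kephart [22] study non-adaptive dynamic predecessor search.

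## 7 Conclusion and Future Work

We determined the number of memory rounds needed for static rank lookups on integer keys, up to a constant factor and an additive constant. In the standard regime, with failure probability at most $1/\log N$, multiway search on prefix lengths is optimal including its leading constant. These results are asymptotic. The constants in Theorem 5.2 are too large to constrain 64-bit keys, and we make no experimental claims.

**Future Work.** ❶ For fixed $p$, we determine the *expected* number of rounds only up to a constant factor. Its leading constant remains open. ❷ The structure in Lemma 3.1 is randomized. We do not know whether a deterministic index with $O(\log N)$-bit cells attains the same leading constant.

## References

[1] Q. Liu, S. Han, Y. Qi, J. Peng, J. Li, L. Lin, L. Chen. Why are learned indexes so effective but sometimes ineffective? *PVLDB* 18(9), 2025. arXiv:2410.00846.

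[2] T. Kraska, A. Beutel, E. H. Chi, J. Dean, N. Polyzotis. The case for learned index structures. *SIGMOD*, 2018.

[3] P. Ferragina, G. Vinciguerra. The PGM-index: a fully-dynamic compressed learned index with provable worst-case bounds. *PVLDB* 13(8), 2020.

[4] Y. Chen, Y. Zhang. The anatomy of piecewise-linear learned indexes. arXiv:2611.32049, 2026.

[5] M. Pătraşcu, M. Thorup. Time-space trade-offs for predecessor search. *STOC*, 2006. arXiv:cs/0603043.

[6] M. Pătraşcu, M. Thorup. Randomization does not help searching predecessors. *SODA*, 2007.

[7] P. Sen, S. Venkatesh. Lower bounds for predecessor searching in the cell probe model. *JCSS* 74(3), 2008.

[8] L. A. Croquevielle, G. Yang, L. Liang, A. Hadian, T. Heinis. Beyond logarithmic bounds: querying in constant expected time with learned indexes. *ICDT*, 2025.

[9] L. A. Croquevielle, R. Sokolovskii, T. Heinis. Lower bounds for the algorithmic complexity of learned indexes. *ICDT*, 2026.

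[10] M. L. Fredman, D. E. Willard. Surpassing the information theoretic bound with fusion trees. *JCSS* 47(3), 1993.

[11] M. L. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *JACM* 31(3), 1984.

[12] P. van Emde Boas. Preserving order in a forest in less than logarithmic time. *FOCS*, 1975.

[13] D. E. Willard. Log-logarithmic worst-case range queries are possible in space $\Theta(N)$. *IPL* 17(2), 1983.

[14] A. Chakrabarti, O. Regev. An optimal randomized cell probe lower bound for approximate nearest neighbor searching. *SIAM J. Comput.* 39(5), 2010.

[15] R. Jain, J. Radhakrishnan, P. Sen. A direct sum theorem in communication complexity via message compression. *ICALP*, 2003.

[16] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

[17] E. Mossel, J. Niles-Weed, N. Sun, I. Zadik. A second moment proof of the spread lemma. Preprint, 2022.

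[18] M. Liu, X. Pan, Y. Yin. Randomized approximate nearest neighbor search with limited adaptivity. *SPAA*, 2016. arXiv:1602.04421.

[19] M. Snir. On parallel searching. *SIAM J. Comput.* 14(3), 1985.

[20] A. Zeitak, A. Morrison. Cuckoo Trie: exploiting memory-level parallelism for efficient DRAM indexing. *SOSP*, 2021.

[21] P. Bille, I. L. Gørtz, T. Stordalen. Predecessor on the ultra-wide word RAM. *SWAT*, 2022.

[22] J. Boninger, J. Brody, O. Kephart. Non-adaptive data structure bounds for dynamic predecessor search. ECCC TR17-050, 2017.

[23] S. Zeighami, C. Shahabi. On distribution dependent sub-logarithmic query time of learned indexing. *ICML*, 2023.
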